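# When Is Sampling-Based Reachability Polynomial in the Dimension? Analytic Flows, Cumulants, and the Sampling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Known minimax bounds for recovering a reachable set in Hausdorff distance from i.i.d. trajectory endpoints are exponential in the state dimension $n$. We show that polynomially many endpoints suffice for analytic flows started uniformly in a ball. The initial set is the Euclidean unit ball, the unknown vector field is holomorphic and Lipschitz on a complex tube around $\mathbb R^n$, and the horizon and all regularity bounds are independent of $n$. For small accuracy $r$ and $n\ge \mathrm{poly}(1/r)$, we determine the logarithm of the minimax sample complexity up to constant factors. If the initial density is uniform, or unknown but analytic and bounded above and below, the complexity is $n^{\Theta(\log(1/r))}$. If the density is only known to be at least $\rho$ times the uniform density, it is $n^{\Theta(\log n\,\log(1/r))}$ for $1/2<\rho<1$ and $e^{\Theta(n)}$ for $\rho\le 1/2$. The polynomial bound rests on a dimension-free cumulant estimate, which locates parts of the boundary that no sample approaches. When sampling is uniform and the initial states are recorded, the polynomial bound extends to every known convex body in the unit ball.

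## 1 Introduction

Sampling is often the only practical way to analyze reachability for a large nonlinear system. One propagates random initial states and builds a set from the endpoints. The usual guarantees control missed probability mass [4] or the distance to a convex hull [3]. Liu, Tabbara, Sibai and Mallada [1, 2] studied Hausdorff recovery of the reachable set itself. Over a Lipschitz problem family, they proved that every estimator needs exponentially many endpoints in the dimension. They proposed finding structure that lowers this cost.

There is a reason to doubt that a regularity assumption could do so. Even for $\dot x=0$, it takes exponentially many uniform samples from the unit ball to see one point with $x_1\ge1/2$. The endpoint cloud and its convex hull therefore fail on the simplest instance. A subexponential estimator must reconstruct the boundary far from all of its data. It must do so without knowing which initial state produced an endpoint, and without knowing the endpoint density, which can vary by a factor exponential in $n$.

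**Contributions.** We prove that this is possible for flows of the unit ball whose vector field obeys a dimension-free Lipschitz bound in a complex tube.

1. **Polynomial sample complexity.** For uniform sampling, or an unknown analytic density bounded above and below, $n^{O(\log(1/r))}$ endpoints give Hausdorff accuracy $r$ once $n\ge\mathrm{poly}(1/r)$ (Theorem 1).
2. **A threshold in the sampling law.** Under only the density lower bound $\rho$ of [1], quasi-polynomially many endpoints suffice when $\rho>1/2$. Exponentially many are needed when $\rho\le1/2$ and $r$ is small (Theorems 2 and 3).
3. **Optimality.** For small $r$ and $n\ge\mathrm{poly}(1/r)$, all three exponents are optimal up to constant factors. In particular, a rough perturbation of the uniform density of relative size $3/n$ already rules out polynomial complexity (Theorem 3).
4. **Convex initial sets.** If uniformly drawn initial states are recorded, an explicit linear estimator attains the polynomial bound for every known convex body in the unit ball, including boxes and polytopes (Theorem 4).

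**Closely related work.** Our observation model and density condition are those of [1], and our instances form a subfamily of theirs. Their lower bound, and its refinement in [2], hide small features in an unknown initial set. Here the initial set is known and the dynamics are not. In the upper bounds of both papers, $\rho$ enters only through a factor $1/\rho$. Classical boundary estimation [5] uses smoothness to improve the rate in a fixed dimension. We know of no earlier endpoint-only Hausdorff guarantee that is polynomial in the dimension for a nonparametric class of flows. Appendix A credits the techniques we use.

**Notation.** Norms are Euclidean, and $z\cdot w=\sum_i z_iw_i$ on $\mathbb C^n$. The closed real ball of radius $s$ about $0$ is $\mathcal B_s$, and $\mathcal B=\mathcal B_1$. We write $U$ for the uniform law on $\mathcal B$, and $d\theta$ for the uniform law on $\mathbb S=\partial\mathcal B$. Set
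$$\mathbb T_b=\{z\in\mathbb C^n:\|\operatorname{Im}z\|<b\},\qquad \Omega_b=\{z\in\mathbb T_b:\|\operatorname{Re}z\|<1+b\},$$
and let $\|f\|_\Omega$ be the supremum norm on a set $\Omega$. Hausdorff and total variation distances are $d_H$ and $\mathrm{TV}$. Throughout, $n\ge2$. Positive constants $c,C$ may change from line to line. They depend only on $L,\sigma,T,\rho$ and on fixed auxiliary constants, never on $n,r,\delta$ or a degree $d$.

## 2 Problem Formulation

Fix $T>0$. Let $\varphi$ be the time-$T$ map of $\dot x=F(x)$, and let $S_T=\varphi(\mathcal B)$. Initial states $X_1,\dots,X_N$ are drawn independently from $P_0$. An estimator $\widehat S_N$ sees only the endpoints $Y_i=\varphi(X_i)$, whose law is $P_T=\varphi_\#P_0$. It knows the parameters of the following family, but neither $F$ nor $P_0$.

**Definition 1 (Problem families).** Fix $L,\sigma>0$ and $\rho\in(0,1]$. The family $\mathcal F_\rho$ consists of the pairs $(F,P_0)$ such that:

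1. $F:\mathbb R^n\to\mathbb R^n$ extends holomorphically to $\mathbb T_\sigma$, with $\|DF\|_{\rm op}\le L$ there and $\|F(0)\|\le L$;
2. $P_0=pU$ is a probability measure with $p\ge\rho$ almost everywhere on $\mathcal B$.

The subfamily $\mathcal F_\rho^{\rm an}$ also requires that $p$ extend holomorphically to $\Omega_\sigma$, with $|p|\le1/\rho$ there.

For $\rho=1$, both families describe uniform sampling. Condition 1 imposes no sparsity, low rank or parametric form. For example, it covers $F(x)=Ax+W_2\tanh(W_1x+b)$ of any width, provided that $\sigma\|W_1\|\le\pi/4$, $\|A\|+2\|W_1\|\|W_2\|\le L$ and $\|F(0)\|\le L$.

We seek estimators satisfying, on every instance of a family,
$$P_T^N\big(d_H(S_T,\widehat S_N)\le r\big)\ge1-\delta.\tag{1}$$
On this event, the $r$-neighborhood of $\widehat S_N$ contains $S_T$ and exceeds it by at most $2r$. Let $N^*(\mathcal F,r)$ be the least $N$ for which (1) is achievable over $\mathcal F$ with $\delta=1/4$.

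Let $\Phi$ be the set of time-$T$ maps of fields satisfying Condition 1. Put
$$M=e^{LT},\qquad a=\frac{\min\{1,\sigma\}}{4M^2},\qquad \Omega=\Omega_a.$$
For $\psi\in\Phi$, define
$$\mu_\psi=\psi_\#U,\qquad q_\psi=1-\psi^{-1}\cdot\psi^{-1},$$
so that $\psi(\mathcal B)=\{q_\psi\ge0\}$.

## 3 Reachable Set Approximation under Analytic Dynamics

A candidate $\psi$ has the correct reachable set when $q_\psi\circ\varphi$ vanishes on $\mathbb S$. We give two ways to check this from endpoints, and then state the resulting sample bounds.

### 3.1 From Statistics to Boundary Location

For a probability law $Q$ and bounded functions $f,h$, expand near $t=0$:
$$\langle f\rangle^Q_h(t):=\frac{\mathbb E_Q[fe^{nth}]}{\mathbb E_Q[e^{nth}]}=\sum_{j\ge0}a_j^Q(f,h)\,t^j,\qquad \mathcal K_d^Q(f,h):=\max_{0\le j\le d}|a_j^Q(f,h)|.\tag{2}$$
The coefficient $a_j^Q(f,h)$ is $n^j/j!$ times the joint cumulant of $f$ and $j$ copies of $h$. For analytic functions on the ball, cancellation removes the entire factor $n^j$.

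**Proposition 1 (Dimension-free cumulant bound).** For each $b>0$ there is $C_b$ such that, if $f,h$ are bounded and holomorphic on $\Omega_b$ and $n\ge2(d+1)^2$, then
$$|a_j^U(f,h)|\le2\|f\|_{\Omega_b}\big(C_b\|h\|_{\Omega_b}\big)^j,\qquad 0\le j\le d.$$

*Proof.* See Appendix B.2.

**Proposition 2 (Cumulants detect the boundary).** Let $P_0$ be a sampling law allowed in $\mathcal F^{\rm an}_\rho$. Let $f,h$ be holomorphic on $\Omega$ and bounded there by a fixed constant. Suppose $d\ge1$, $n\ge2(d+1)^2$ and $0<\eta\le1$.

(a) If $\|f-(1-x\cdot x)\|_\Omega\le\eta$, then $\mathcal K_d^{P_0}(f,h)\le C^d(\eta+1/n)$.

(b) If $\theta\in\mathbb S$ and $\|h-\theta\cdot x\|_\Omega\le\eta$, then
$$|f(\theta)|\le Ce^{-cd}+C^d\big(\mathcal K_d^{P_0}(f,h)+\eta+1/n\big).$$

*Proof.* See Appendix B.3.

No power of $n$ multiplies $\eta$ in these bounds. We may therefore discretize $\Phi$ at a resolution independent of $n$, where its metric entropy is polynomial in $n$.

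For rough densities we instead convert probability mass to Hausdorff distance. The Lipschitz conversion in [1] has exponent $1/n$. For analytic flows with a fixed amount of overlap, two-sided coverage gives an exponent of order $1/\log n$.

**Proposition 3 (Mass-to-Hausdorff conversion).** Let $\varphi,\psi\in\Phi$ and $0<\varepsilon\le1$. Suppose
$$\mu_\varphi\big(\psi(\mathcal B_{1+\varepsilon/n})^c\big)\le\varepsilon,\qquad \mu_\psi\big(\varphi(\mathcal B_{1+\varepsilon/n})^c\big)\le\varepsilon.$$

(a) If $\beta:=1-\mathrm{TV}(\mu_\varphi,\mu_\psi)>0$, then $d_H(\varphi(\mathcal B),\psi(\mathcal B))\le C\varepsilon^{c/\log(2n/\beta)}$.

(b) In all cases, $d_H(\varphi(\mathcal B),\psi(\mathcal B))\le C(e^{Cn}\varepsilon)^{c/\log(2n)}$.

*Proof.* See Appendix B.4.

### 3.2 Sample Complexity Bounds

**Theorem 1 (Polynomial upper bound).** There is $C$ such that, for $0<r\le1/2$, $n\ge r^{-C}$ and $\delta\in(0,1)$, an estimator satisfies (1) over $\mathcal F^{\rm an}_\rho$ whenever
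$$N\ge n^{C\log(1/r)}\log(2/\delta).$$

**Theorem 2 (Upper bounds for rough densities).** There is $C$ such that, for $0<r\le1/2$ and $\delta\in(0,1)$, an estimator satisfies (1) over $\mathcal F_\rho$ in each of the following cases:

(a) $\rho>1/2$ and $N\ge n^{C\log n\,\log(1/r)}\log(2/\delta)$;

(b) $n\ge1/r$ and $N\ge e^{Cn}\log(2/\delta)$.

*Proofs.* See Appendix B.5.

**Theorem 3 (Minimax lower bounds).** There are $c,r_*>0$ such that, for $0<r\le r_*$ and $n\ge1/r$:

(a) $N^*(\mathcal F^{\rm an}_\rho,r)\ge n^{c\log(1/r)}$, even if sampling is known to be uniform.

(b) If $\rho<1$, then $N^*(\mathcal F_\rho,r)\ge n^{c\log n\,\log(1/r)}$. This holds even if $|p-1|\le3/n$ and the estimator also sees the initial states.

(c) If $\rho\le1/2$, then $N^*(\mathcal F_\rho,r)\ge e^{cn}$.

*Proof.* See Appendix B.6.

Table 1 collects the matching bounds.

**Table 1.** Minimax sample complexity for $r\le r_*$ and $n\ge r^{-C}$.

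| Sampling law | $N^*$ | Growth in $n$ at fixed $r$ |
|---|---|---|
| Uniform, or analytic as in $\mathcal F_\rho^{\rm an}$ | $n^{\Theta(\log(1/r))}$ | Polynomial |
| Arbitrary, with $1/2<\rho<1$ | $n^{\Theta(\log n\,\log(1/r))}$ | Quasi-polynomial |
| Arbitrary, with $0<\rho\le1/2$ | $e^{\Theta(n)}$ | Exponential |

**Remark 1 (Role of the other assumptions).** Analyticity cannot be replaced by dimension-free bounds on each derivative. Compare $F=0$ with $F(x)=w(x_1)e_n$, where $w$ is a fixed smooth bump supported in $[1/2,1]$. Under uniform sampling, the endpoint laws are $Ce^{-cn}$-close, while the reachable sets are a constant distance apart.

With endpoints alone, the ball also cannot be replaced by an arbitrary known convex body. The same two conclusions hold for the initial set $\mathcal B\cap\{x_1\le1/2\}$ when one compares $F=0$ with a slow rotation in the $(x_1,x_2)$-plane.

## 4 Algorithm Design

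Let $\widehat P$ be the empirical endpoint law. Lemma 2 below provides a finite set $\mathcal N_\eta\subset\Phi$ such that every $\varphi\in\Phi$ has some $\psi_*\in\mathcal N_\eta$ with
$$\|\psi_*^{-1}\circ\varphi-\mathrm{id}\|_\Omega\le\eta.\tag{3}$$

**Minimum-cumulant estimator (Theorem 1).** Take an $\eta$-net $\mathcal D$ of $\mathbb S$ with at most $(3/\eta)^n$ points. Return $\widehat\psi(\mathcal B)$, where $\widehat\psi\in\mathcal N_\eta$ minimizes
$$\operatorname{score}(\psi)=\max_{\chi\in\mathcal N_\eta,\ \theta\in\mathcal D}\ \mathcal K_d^{\widehat P}\big(q_\psi,\ \theta\cdot\chi^{-1}\big).$$

**Mass estimator (Theorem 2).** Let $\mathcal C$ consist of the sets $\chi(\mathcal B_{1+\eta})^c$, the sets on which the Lebesgue density of $\mu_\psi$ exceeds that of $\mu_\chi$, and the complements of the latter, for $\psi,\chi\in\mathcal N_\eta$. Accept $\psi\in\mathcal N_\eta$ if
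$$Y_1,\dots,Y_N\in\psi(\mathcal B_{1+\eta})\quad\text{and}\quad\widehat P(A)\ge\rho\,\mu_\psi(A)-\varepsilon\quad\text{for all }A\in\mathcal C.\tag{4}$$
Return $\psi(\mathcal B)$ for the first accepted $\psi$, or $\mathcal B$ if there is none.

**Linear estimator for recorded initial states.** Now let the initial set be any known convex body $S_0\subseteq\mathcal B$. Suppose the $X_i$ are uniform on $S_0$ and are observed. For $x\in S_0$, define
$$\widehat\varphi(x)=\frac1N\sum_{i=1}^NY_i\sum_{j=1}^d\frac{w_j}{(1-t_j)^n}\,\mathbf 1\{X_i\in t_jx+(1-t_j)S_0\}.\tag{5}$$
The nodes $t_j\in[0,1/(2n)]$ and weights $w_j$ come from Lemma 1(b). Each evaluation uses $Nd$ membership tests for $S_0$.

**Theorem 4 (Arbitrary convex initial sets).** In this setting, let $F$ satisfy Condition 1, and let $0<r\le1/2$ and $\delta\in(0,1)$. There are $d\le C\log(1/r)$ and a finite set $\mathcal D\subset S_0$, both independent of $F$, such that $N\ge n^{C\log(1/r)}\log(2/\delta)$ implies $d_H(\widehat\varphi(\mathcal D),\varphi(S_0))\le r$ with probability at least $1-\delta$.

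*Proof.* See Appendix B.5.

## 5 Conclusion and Future Work

Hausdorff recovery does not require the samples to cover the reachable set. For analytic flows of a ball with dimension-free bounds and an analytic sampling law, polynomially many endpoints determine the whole set to any fixed accuracy. A density lower bound alone gives quasi-polynomial or exponential complexity, with the transition exactly at $\rho=1/2$. It remains open whether an endpoint-only estimator can attain the polynomial bound in polynomial time, and whether that bound holds for boxes without recorded initial states.

## 6 Limitations

The constants in the exponents depend on $L,\sigma,T,\rho$ and may be large. We do not determine their growth with the horizon. The endpoint-only estimators search a very large finite family, so their guarantees concern samples and not running time. The bounds are shown to match only for small $r$ and $n\ge r^{-C}$. Condition 1 excludes ReLU controllers and contact dynamics.

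## Appendix A: Further Related Work

**Moments and high-dimensional approximation.** Lasserre and Putinar [6] use Stokes' theorem to recover algebraic boundaries from exact moments. Tractability of uniform approximation has been studied for very smooth functions [7], for analytic ridge functions [8], and for randomized methods [9]. Those works observe information about a function at known inputs, and are closest to Theorem 4. Polynomial extrapolation of truncated densities appears in [10].

**Techniques.** Expressing cumulants by iterated Gaussian integration by parts is due to Nourdin and Peccati [11]. The estimate in Proposition 1 is in the spirit of tree bounds for cluster expansions [12]. Lemma 1 is classical analytic continuation; see [13, 14] for algorithmic and stability versions. The reduction to one-dimensional curves in Proposition 3 follows the idea of [15], and the mass estimator adapts [16]. The lower bounds use testing between two priors [17]. The mixture in Theorem 3(c) is a standard device in robust statistics [18].

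## Appendix B: Proofs and Auxiliary Results

### B.1 Flow Estimates, Extrapolation, and Finite Nets

Since $F$ is real on $\mathbb R^n$, we have $\|\operatorname{Im}F(z)\|\le L\|\operatorname{Im}z\|$. By Gronwall's inequality, every $\varphi\in\Phi$ and its inverse are holomorphic and $M$-Lipschitz on $\mathbb T_{\sigma/M}$. They increase each of $\|\operatorname{Im}z\|$ and $1+\|z\|$ by a factor of at most $M$.

For $\varphi,\psi\in\Phi$, the map $g=\psi^{-1}\circ\varphi$ is therefore holomorphic and $M^2$-Lipschitz on $\mathbb T_{\sigma/M^2}$, with $\|g\|_\Omega\le C$. On $\mathbb R^n$ it is an orientation-preserving diffeomorphism with an $M^2$-Lipschitz inverse. Cauchy's estimate shows that $Dg$ is $C$-Lipschitz on $\mathbb R^n$. Hence $J=\det Dg$ satisfies
$$J\ge e^{-Cn},\qquad |\log J(x)-\log J(y)|\le Cn\|x-y\|.\tag{6}$$

**Lemma 1 (Extrapolation).** Fix $b\in(0,1]$, and let $V_b$ be the open $b$-neighborhood of $[0,1]$ in $\mathbb C$. Let $u:V_b\to\mathbb C^m$ be holomorphic with $\|u\|\le1$, let $u_j$ be its Taylor coefficients at $0$, and let $d\ge1$. The constants below depend only on $b$.

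(a) There are real numbers $\lambda_j$, independent of $u$, with $|\lambda_j|\le C2^j$ and
$$\Big\|u(1)-\sum_{j=0}^d\lambda_ju_j\Big\|\le Ce^{-cd}.$$

(b) If $E\subseteq[0,1]$ has measure at least $\alpha>0$, there are $t_j\in E$ and real $w_j$, independent of $u$, with $\sum_j|w_j|\le(C/\alpha)^d$ and
$$\Big\|u(1)-\sum_{j=1}^dw_ju(t_j)\Big\|\le Ce^{-cd}.$$

*Proof.* Let $\omega$ map the unit disc conformally onto $V_b$, with $\omega(0)=0$ and $\omega'(0)>0$. By symmetry it is real on the real axis, so $\omega(\vartheta)=1$ for some $\vartheta\in(0,1)$. Put $v=u\circ\omega$.

(a) The Taylor coefficients of $v$ have norm at most $1$. Truncating $v(\vartheta)=u(1)$ at degree $d$ therefore costs at most $\vartheta^d/(1-\vartheta)$. The truncated sum equals $\sum_j\lambda_ju_j$ with $\lambda_j=\sum_{i=j}^d\vartheta^i[\zeta^i]\omega(\zeta)^j$. Since $|\omega|\le2$, we have $|\lambda_j|\le2^j/(1-\vartheta)$.

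(b) The set $\omega^{-1}(E)\cap[0,\vartheta)$ has measure at least $c\alpha$. It thus contains points $\zeta_1<\dots<\zeta_d$ with gaps at least $c\alpha/(2d)$. Let $\Pi(\zeta)=\prod_j(\zeta-\zeta_j)/(1-\zeta_j\zeta)$. Then $|\Pi|=1$ on the unit circle and $|\Pi(\vartheta)|\le\vartheta^d$. The residue theorem gives
$$v(\vartheta)-\sum_jw_jv(\zeta_j)=\frac1{2\pi i}\oint\frac{\Pi(\vartheta)v(\zeta)}{\Pi(\zeta)(\zeta-\vartheta)}\,d\zeta,\qquad w_j=\frac{\Pi(\vartheta)}{(\vartheta-\zeta_j)\Pi'(\zeta_j)}.$$
Letting the contour approach the unit circle bounds the right side by $\vartheta^d/(1-\vartheta)$. Moreover, $|\Pi(\vartheta)/(\vartheta-\zeta_j)|\le1/(1-\vartheta)$, and
$$|\Pi'(\zeta_j)|\ge\prod_{i\ne j}|\zeta_i-\zeta_j|\ge\Big(\frac{c\alpha}{2d}\Big)^{d-1}(j-1)!\,(d-j)!\ge(\alpha/C)^d.$$
Take $t_j=\omega(\zeta_j)$. ∎

**Lemma 2 (Finite nets).** For $0<\eta\le1/2$, there is $\mathcal N_\eta\subset\Phi$ satisfying (3), with
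$$\log|\mathcal N_\eta|\le\min\{n^{C\log(1/\eta)},\ C^n\eta^{-C}\}.$$

*Proof.* Every $\varphi\in\Phi$ maps $\Omega$ into $\Omega'=\{z\in\mathbb T_{\sigma/(2M)}:\|z\|<3M\}$. For a small constant $b$ and every $z\in\Omega'$, the function $t\mapsto\varphi^{-1}(tz)$ is holomorphic and bounded by $C$ on $V_b$. Its $j$th Taylor coefficient is a homogeneous polynomial of degree $j$ in $z$. By Lemma 1(a), $\varphi^{-1}$ is within $\eta/4$ on $\Omega'$ of a real polynomial map of degree at most $d=\lceil C\log(1/\eta)\rceil$.

These polynomial maps lie in a ball of radius $C$ in a normed space of dimension $m=n\binom{n+d}{d}$. Cover that ball by $(C/\eta)^m$ balls of radius $\eta/4$. For each small ball that contains an approximant, select one corresponding member of $\Phi$. Every $\varphi$ then has a selected $\psi_*$ with $\|\psi_*^{-1}-\varphi^{-1}\|_{\Omega'}\le\eta$, which implies (3). Finally, $\binom{n+d}{d}\le\min\{(n+1)^d,2^{n+d}\}$. ∎

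**Lemma 3 (Boundary error controls Hausdorff error).** For $\varphi,\psi\in\Phi$,
$$d_H(\varphi(\mathcal B),\psi(\mathcal B))\le C\sup_{\mathbb S}|q_\psi\circ\varphi|.$$

*Proof.* Call the supremum $s$. Both sets lie in $\mathcal B_{2M}$, so we may assume $s<1/(2M^2)$. With $g=\psi^{-1}\circ\varphi$, the boundary $g(\mathbb S)$ of $g(\mathcal B)$ lies in the shell $1-s\le\|y\|\le1+s$. Thus $g(\mathcal B)\subseteq\mathcal B_{1+s}$.

The open ball of radius $1-s$ is connected and misses this boundary. It is therefore contained in $g(\mathcal B)$ or disjoint from it. The second case is impossible, because $g(\mathcal B)$ contains a ball of radius $M^{-2}$, which does not fit in the shell. Hence $d_H(g(\mathcal B),\mathcal B)\le s$. Apply the $M$-Lipschitz map $\psi$. ∎

### B.2 Proof of Proposition 1

**A Gaussian recursion.** Let $G,G'$ be independent with law $N(0,I_{n+2}/n)$. First consider smooth complex-valued functions on $\mathbb R^{n+2}$ that are bounded together with each derivative. The Gaussian covariance identity is
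$$\mathbb E[uv]-\mathbb Eu\,\mathbb Ev=\frac1n\int_0^1\mathbb E\big[\nabla v(G)\cdot\nabla u(sG+\sqrt{1-s^2}\,G')\big]\,ds.$$
Fix such a function $h$, and define an operator on this class by
$$(\mathcal Au)(y)=\nabla h(y)\cdot\int_0^1\mathbb E\big[\nabla u(sy+\sqrt{1-s^2}\,G')\big]\,ds.$$
Taking $v=e^{nth}$ gives $\langle u\rangle_h(t)=\mathbb Eu+t\langle\mathcal Au\rangle_h(t)$, where the brackets refer to the law of $G$. By iteration,
$$a_j(u,h)=\mathbb E[\mathcal A^ju].\tag{7}$$

Let $\|D^iu\|_p$ be the Gaussian $L^p$ norm of the operator norm of $D^iu$, viewed as a multilinear form on complex vectors. For $\lambda>0$, put
$$|u|_{k,p}=\sum_{i=0}^k\frac{\lambda^i}{i!}\|D^iu\|_p,\qquad H=\sum_{i=0}^d\frac{\lambda^i}{i!}\|D^{i+1}h\|_{d+1}.$$
Differentiating the integral in $\mathcal Au$ a total of $i$ times produces a factor $s^i$. By Jensen's inequality, this derivative has $L^p$ norm at most $\|D^{i+1}u\|_p/(i+1)$. Let $1\le k\le d$ and $1/p'=1/p+1/(d+1)\le1$. The Leibniz rule and Hölder's inequality give
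$$|\mathcal Au|_{k-1,p'}\le H\sum_{i=0}^{k-1}\frac{\lambda^i}{(i+1)!}\|D^{i+1}u\|_p\le\frac H\lambda\,|u|_{k,p}.$$
Start from $(k,p)=(d,d+1)$. After $j\le d$ steps the exponent is $(d+1)/(j+1)\ge1$. Thus (7) yields
$$|a_j(u,h)|\le(H/\lambda)^j\,|u|_{d,d+1}.\tag{8}$$

**Transfer to the ball.** Let $\Gamma(y)=(y_1,\dots,y_n)/\sqrt{y\cdot y}$. The first $n$ coordinates of a uniform point on the unit sphere of $\mathbb R^{n+2}$ are uniform on $\mathcal B$, so $\Gamma(G)\sim U$.

There is $b'>0$, depending only on $b$, such that $\Gamma$ maps the complex ball of radius $b'\|y\|$ about any real $y\ne0$ holomorphically into $\Omega_b$. For $f$ as in the proposition, Cauchy's formula on a polydisc gives
$$\|D^i(f\circ\Gamma)(y)\|\le\Big(\frac{i}{b'\|y\|}\Big)^i\|f\|_{\Omega_b}\le i!\Big(\frac e{b'\|y\|}\Big)^i\|f\|_{\Omega_b}.$$
For $m=\lceil n/4\rceil$, we have $\mathbb E\|G\|^{-2m}=\prod_{l=0}^{m-1}n/(n-2l)\le2^m$. Hence $1/\|G\|$ has $L^p$ norm at most $\sqrt2$ for $p\le n/2$. Since $(d+1)^2\le n/2$, it follows that
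$$\|D^i(f\circ\Gamma)\|_{d+1}\le i!\,A^i\|f\|_{\Omega_b}\qquad(0\le i\le d+1),\qquad A=\sqrt2\,e/b'.$$
The same bound holds for $h$. With $\lambda=1/(2A)$, we obtain $|f\circ\Gamma|_{d,d+1}\le2\|f\|_{\Omega_b}$. The quantity $H$ for $h\circ\Gamma$ is at most $4A\|h\|_{\Omega_b}$.

To apply (8), multiply both compositions by $\chi(y/s)$, where $\chi$ is smooth, vanishes near $0$, and equals $1$ outside the unit ball. The $i$th derivatives of the products are dominated by a multiple of $\|y\|^{-i}$, uniformly in $s$. As $s\to0$, dominated convergence applies to the norms in (8) and to the finitely many moments defining $a_j$. This proves the proposition with $C_b=8A^2$. ∎

### B.3 Proof of Proposition 2

We start with two consequences of Proposition 1.

First, suppose $R_t(x)$ is jointly holomorphic and bounded by $C$ for $|t|<c$ and $x\in\Omega_b$, where $b\le a$ is a constant. Write $R_t=\sum_it^iR^{(i)}$, so that $\|R^{(i)}\|_{\Omega_b}\le C^{i+1}$. For $j\le d$,
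$$\big|[t^j]\langle R_t\rangle_h^U(t)\big|=\Big|\sum_{i\le j}a^U_{j-i}(R^{(i)},h)\Big|\le C^d.\tag{9}$$

Second, $\langle f\rangle_h^{P_0}\,\langle p\rangle_h^U=\langle fp\rangle_h^U$. The series $\langle p\rangle^U_h$ has constant term $1$, and its $j$th coefficient is at most $C^j$ in modulus for $j\le d$. By induction, the corresponding coefficient of its reciprocal is at most $(2C)^j$. Therefore
$$C^{-d}\mathcal K_d^U(fp,h)\le\mathcal K_d^{P_0}(f,h)\le C^d\mathcal K_d^U(fp,h).\tag{10}$$

**Part (a).** Put $q=1-x\cdot x$ and $w_t=p/(1+t\,x\cdot\nabla h)$. For $|t|<c$, the function $w_t$ is holomorphic and bounded on $\Omega_{a/2}$. The field $xqw_te^{nth}$ vanishes on $\mathbb S$, and its divergence is $[nqp+x\cdot\nabla(qw_t)]e^{nth}$. The divergence theorem gives
$$\langle qp\rangle_h^U(t)=-\frac1n\big\langle x\cdot\nabla(qw_t)\big\rangle_h^U(t).$$
By (9) on $\Omega_{a/4}$, we have $\mathcal K_d^U(qp,h)\le C^d/n$. Proposition 1 gives $\mathcal K_d^U((f-q)p,h)\le C^d\eta$. Add these bounds and use (10).

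**Part (b).** By rotation invariance, assume $\theta=e_1$. The polynomial
$$\zeta\mapsto a_j^U\big(fp,\ x_1+\zeta(h-x_1)/\eta\big)$$
is bounded by $C^d$ on $|\zeta|\le2$, by Proposition 1. Cauchy's estimate compares its values at $0$ and $\eta$, giving
$$\mathcal K_d^U(fp,x_1)\le\mathcal K_d^U(fp,h)+C^d\eta.\tag{11}$$

Let $X'$ be uniform on the unit ball of $\mathbb R^{n-1}$, and set
$$u(s)=\mathbb E\big[(fp)(s,\sqrt{1-s^2}\,X')\big].$$
For $s$ in a fixed complex neighborhood of $[-1,1]$, the argument lies in $\Omega$. Symmetry of $X'$ makes the value independent of the choice of square root. Thus $u$ is bounded and holomorphic on that neighborhood, the singularities at $\pm1$ being removable. It satisfies $u(1)=f(e_1)p(e_1)$ and $u(x_1)=\mathbb E_U[fp\mid x_1]$.

Under $U$, the coordinate $s=x_1$ has density proportional to $(1-s^2)^{(n-1)/2}$. Write $\langle\cdot\rangle$ for $\langle\cdot\rangle^U_{x_1}(t)$. For smooth $w$, integrating the derivative of $w(s)(1-s^2)^{(n+1)/2}e^{nts}$ over $[-1,1]$ gives
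$$\big\langle(s-t(1-s^2))w\big\rangle=\frac1n\big\langle(1-s^2)w'-sw\big\rangle.$$
Let $s_t$ be the root of $s=t(1-s^2)$ that vanishes at $t=0$. Then $s-t(1-s^2)=(s-s_t)(1+t(s+s_t))$. Choose
$$w_t(s)=\frac{u(s)-u(s_t)}{(s-s_t)(1+t(s+s_t))}.$$
This is jointly holomorphic and bounded for $|t|<c$ and $s$ in a fixed neighborhood of $[-1,1]$. We obtain
$$\langle fp\rangle=u(s_t)+\frac1n\big\langle(1-s^2)w_t'-sw_t\big\rangle.$$

By (9), the Taylor coefficients of $t\mapsto u(s_t)$ through order $d$ are bounded by $\gamma:=\mathcal K_d^U(fp,x_1)+C^d/n$. Substitute $t=s/(1-s^2)$. This function is bounded by $1$ on $|s|=1/2$, so the $i$th coefficient of each of its powers is at most $2^i$. The coefficients of $u$ through order $d$ are therefore bounded by $C^d\gamma$. Lemma 1(a) yields
$$\rho|f(e_1)|\le|u(1)|\le Ce^{-cd}+C^d\gamma.$$
Combine this with (10) and (11). ∎

### B.4 Proof of Proposition 3

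Put $g=\psi^{-1}\circ\varphi$, $f=1-g\cdot g$, $J=\det Dg$ and $w=\min\{1,J\}$. Pull both measures back by $\varphi$. Relative to $dx/|\mathcal B|=ns^{n-1}ds\,d\theta$, their densities become $\mathbf 1_{\mathcal B}$ and $J\mathbf 1_{\{f\ge0\}}$.

**Average boundary error.** Consider $\theta\in\mathbb S$ with $|f(\theta)|>C_1\varepsilon$, where $C_1$ is a large constant. The function $f$ is bounded and $C$-Lipschitz on $\mathcal B_2$. Together with (6), this shows that for $|s-1|\le c|f(\theta)|/n$,
$$f(s\theta)/f(\theta)\ge\tfrac12,\qquad s^{n-1}\ge\tfrac12,\qquad J(s\theta)\ge cJ(\theta).$$
If $f(\theta)<0$, the points of this segment with $s\le1$ satisfy $\|g(s\theta)\|>1+\varepsilon/n$. They count toward the first mass in the hypothesis. If $f(\theta)>0$, the points with $s>1+\varepsilon/n$ count toward the second. In either case the relevant interval has length at least $c|f(\theta)|/(2n)$. Integrating, and adding the remaining directions, gives
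$$\int_{\mathbb S}w|f|\,d\theta\le C\varepsilon.\tag{12}$$

**A set of good directions.** By (6), there is $C_0\ge1$ with $J(s\theta)\le J(\theta)s^{-C_0n}$ for $0<s\le1$. Put $\kappa=1/(2C_0)$. Since $\min\{1,x\}\le x^\kappa$, we have $w(s\theta)\le w(\theta)^\kappa s^{-n/2}$. Jensen's inequality gives
$$\beta\le\int w\,dU\le2\Big(\int_{\mathbb S}w\,d\theta\Big)^\kappa.$$
Thus $m:=\int_{\mathbb S}w\,d\theta\ge(\beta/2)^C$. By (12), Markov's inequality and $w\le1$, there is a set $E\subseteq\mathbb S$ of measure at least $m/2$ on which $|f|\le C\varepsilon/m$.

**Continuation along a great circle.** Fix $\theta_0\in\mathbb S$. A uniform point of $\mathbb S$ can be written as
$$\theta(t,\xi)=-\cos(\pi t)\,\theta_0+\sin(\pi t)\,\xi.$$
Here $\xi$ is uniform on $\mathbb S\cap\theta_0^\perp$, and $t\in[0,1]$ is independent with density proportional to $\sin^{n-2}(\pi t)$. This density is at most $n$. For some $\xi$, the set $\{t:\theta(t,\xi)\in E\}$ therefore has length at least $m/(2n)$.

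The function $t\mapsto f(\theta(t,\xi))$ is holomorphic and bounded on a fixed $V_b$. Lemma 1(b) gives, for every $d\ge1$,
$$|f(\theta_0)|\le Ce^{-cd}+(2n/\beta)^{C_2d}\varepsilon.$$
Take $d=\lfloor\log(1/\varepsilon)/(2C_2\log(2n/\beta))\rfloor$. If this is zero, use $|f|\le C$ instead. Lemma 3 now proves (a).

For (b), equations (6) and (12) give $|f|\le e^{Cn}\varepsilon$ on at least half of $\mathbb S$. If $e^{Cn}\varepsilon\ge1$, the claim is trivial. Otherwise repeat the last step with this set. ∎

### B.5 Sample Complexity Upper Bounds

**Proof of Theorem 1.** All functions $q=q_\psi$ and $\ell=\theta\cdot\chi^{-1}$ in the score are bounded on $S_T$ by a constant $K\ge1$. Suppose that, for $i\le d$, the empirical means of $(\ell/K)^i$ and $(q/K)(\ell/K)^i$ are within $\gamma$ of their expectations.

Truncate the numerator and denominator in (2) at degree $d$, which does not change $a_0,\dots,a_d$. On $|t|\le1/(4nK)$, the empirical and population denominators are both within $1/2$ of $1$. The two ratios thus differ by at most $C\gamma$. Cauchy's estimate gives
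$$|\mathcal K_d^{\widehat P}(q,\ell)-\mathcal K_d^{P_T}(q,\ell)|\le(Cn)^d\gamma.$$
By Hoeffding's inequality and a union bound, all these differences are at most $\eta$ with probability at least $1-\delta$, provided that
$$N\ge(Cn)^{2d}\eta^{-2}\log\big(4(d+1)|\mathcal N_\eta|^2|\mathcal D|/\delta\big).\tag{13}$$
Work on this event, and note that $\mathcal K_d^{P_T}(q,\ell)=\mathcal K_d^{P_0}(q\circ\varphi,\ell\circ\varphi)$. The compositions are holomorphic and bounded by $C$ on $\Omega$.

Let $\psi_*$ satisfy (3). Then $\|q_{\psi_*}\circ\varphi-(1-x\cdot x)\|_\Omega\le C\eta$. Proposition 2(a) gives
$$\operatorname{score}(\widehat\psi)\le\operatorname{score}(\psi_*)\le C^d(\eta+1/n).$$
Given $\theta\in\mathbb S$, choose $\theta'\in\mathcal D$ within $\eta$ of it. The function $h=\theta'\cdot(\psi_*^{-1}\circ\varphi)$ is within $C\eta$ of $\theta\cdot x$ on $\Omega$. Apply Proposition 2(b) with this $h$ and $f=q_{\widehat\psi}\circ\varphi$. Since $\theta$ is arbitrary, Lemma 3 yields
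$$d_H(S_T,\widehat\psi(\mathcal B))\le Ce^{-cd}+C^d(\eta+1/n).$$

Choose $d=\lceil C_1\log(1/r)\rceil$ so that the first term is at most $r/2$. Then choose $\eta=r^{C_2}$ with $C_2$ sufficiently large. For $n\ge1/\eta$, the second term is at most $r/2$ and the hypotheses of Proposition 2 hold. By Lemma 2, the right side of (13) is at most $n^{C\log(1/r)}\log(2/\delta)$. ∎

**Proof of Theorem 2.** Let $0<\varepsilon\le\rho$ and $\eta=c\varepsilon/n$, with $c$ small. Let $\psi_*$ satisfy (3), and put $g=\psi_*^{-1}\circ\varphi$. Then $g(\mathcal B)\subseteq\mathcal B_{1+\eta}$ and $g(\mathcal B_{1-\eta})\subseteq\mathcal B$. Cauchy's estimate gives $\det Dg\ge1-Cn\eta$ on $\mathcal B$. Consequently,
$$S_T\subseteq\psi_*(\mathcal B_{1+\eta}),\qquad \mathrm{TV}(\mu_\varphi,\mu_{\psi_*})\le Cn\eta\le\varepsilon/2.$$
Lemma 3 also gives $d_H(S_T,\psi_*(\mathcal B))\le C\eta$.

If $N\ge C\varepsilon^{-2}\log(6|\mathcal N_\eta|^2/\delta)$, then with probability at least $1-\delta$ we have $|\widehat P(A)-P_T(A)|\le\varepsilon/2$ for all $A\in\mathcal C$. Since $P_T\ge\rho\mu_\varphi$, the candidate $\psi_*$ is accepted on this event.

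Let $\psi,\chi$ be any two accepted candidates. The set $\chi(\mathcal B_{1+\eta})^c$ contains no endpoint, so (4) bounds its $\mu_\psi$-mass by $\varepsilon/\rho$. The same holds with the roles reversed. Hence Proposition 3 applies with $\varepsilon/\rho$ in place of $\varepsilon$.

Let $A$ be the set where the density of $\mu_\psi$ exceeds that of $\mu_\chi$, and let $\beta$ be their overlap. By (4),
$$1=\widehat P(A)+\widehat P(A^c)\ge\rho\big(\mu_\psi(A)+\mu_\chi(A^c)\big)-2\varepsilon=\rho(2-\beta)-2\varepsilon.$$
If $\rho>1/2$ and $\varepsilon\le(2\rho-1)/4$, this gives $\beta\ge(2\rho-1)/(2\rho)$.

For (a), take $\varepsilon=r^{C_1\log n}$ and use Proposition 3(a). For (b), take $\varepsilon=e^{-C_1n}$ and use Proposition 3(b). With $C_1$ large, every accepted set is within $r/2$ of $\psi_*(\mathcal B)$, and hence within $r$ of $S_T$. The two estimates of Lemma 2 give the respective sample sizes. ∎

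**Proof of Theorem 4.** Let $X$ be uniform on $S_0$. For $x\in S_0$, put $u_x(t)=\mathbb E\,\varphi(tx+(1-t)X)$. This function is holomorphic and bounded by $C$ on $V_{a/2}$, and $u_x(1)=\varphi(x)$. By convexity and a change of variables, for $0\le t<1$,
$$u_x(t)=(1-t)^{-n}\,\mathbb E\big[\varphi(X)\mathbf 1\{X\in tx+(1-t)S_0\}\big].$$
Apply Lemma 1(b) with $E=[0,1/(2n)]$. The bias of (5) is at most $Ce^{-cd}$, which is at most $r/4$ for $d=\lceil C_1\log(1/r)\rceil$. Since $(1-t_j)^{-n}\le2$, each of the $N$ averaged vectors has norm at most $(Cn)^d$.

Let $\mathcal D$ be an $r/(2M)$-net of $S_0$ with at most $(C/r)^n$ points. Apply Hoeffding's inequality to each coordinate at each point of $\mathcal D$, with tolerance $r/(4\sqrt n)$. For the stated $N$, with probability at least $1-\delta$ we have $\|\widehat\varphi-\varphi\|\le r/2$ on $\mathcal D$. Since $\varphi(\mathcal D)$ is an $r/2$-net of $\varphi(S_0)$, the theorem follows. ∎

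### B.6 Sample Complexity Lower Bounds

In each part of Theorem 3 we construct two priors on instances. Under the first, $S_T\subseteq\mathcal B_{1+r}$. Under the second, $S_T$ contains a point of norm at least $1+4r$. If an estimator satisfies (1) with $\delta=1/4$, then testing whether $\widehat S_N\subseteq\mathcal B_{1+2r}$ identifies the prior with probability at least $3/4$. It therefore suffices to show that the two laws of the data have total variation distance less than $1/2$.

Since $n\ge1/r\ge1/r_*$, we may assume that $n$ exceeds any given constant. Set $L_0=L\min\{1,\sigma\}$. By Cauchy's estimate, a real field satisfies Condition 1 if it is holomorphic and bounded by $L_0$ on $\mathbb T_{2\sigma}$.

**Proof of Theorem 3(a).** Write $x=(x',x_n)$. The shear field $F(x)=w(x')e_n$ has time-$T$ map $x+Tw(x')e_n$. Define
$$\Delta(x')=(\kappa\sin x_1)^k,\qquad \kappa=e^{-2\sigma}\min\{1,L_0/2\},$$
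where $k$ is the largest integer with $T(\kappa/2)^k\ge10r$. For small $r_*$, we have $k\ge40$ and $c\log(1/r)\le k\le C\log n$. Also $|\Delta|\le L_0/2$ on the tube of width $2\sigma$.

Compare $w=0$ and $w=\Delta$ under uniform sampling. The second flow sends $(e_1+e_n)/\sqrt2$ to a point of norm at least $1+T(\kappa/2)^k/\sqrt2\ge1+5r$.

The shear translates each vertical chord of $\mathcal B$ by $T\Delta(x')$. Let $X'$ be uniform on the unit ball of $\mathbb R^{n-1}$, whose volume is at most $n|\mathcal B|$. The one-sample total variation distance is at most
$$Tn\,\mathbb E|X_1'|^k\le Tn(Ck/n)^{k/2}\le n^{-k/4}.$$
For $N<n^{k/4}/2$, the $N$-sample distance is less than $1/2$. ∎

**Proof of Theorem 3(b).** We hide $\Delta$ behind a small random analytic function. We then adjust the sampling density to cancel the shift in distribution that $\Delta$ produces.

*The random dynamics.* Keep $k$ and $\Delta$ from part (a). Put
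$$A=(1+2\sigma)e^{4\sigma^2},\qquad D=\Big\lfloor\frac{k\log n}{8\log(eA)}\Big\rfloor,\qquad \tau=n^{-3}A^{-D}.$$
Note that $D=O(\log^2n)$. Let $W$ be an order-$D$ tensor on $\mathbb R^{n-1}$ with independent standard Gaussian entries, and let $\|W\|$ be its real multilinear operator norm. This norm is at most twice the maximum over $D$-tuples from a $1/(2D)$-net of the sphere. Hence
$$\mathbb P(\|W\|>n)\le2(5D)^{nD}e^{-n^2/8}=o(1).$$
Define
$$\xi(z')=\tau e^{-Dz'\cdot z'}\,W(z',\dots,z').$$
If $\|W\|\le n$, then $|W(z',\dots,z')|\le n(\|\operatorname{Re}z'\|+\|\operatorname{Im}z'\|)^D$. It follows that $|\xi|\le\tau nA^D=n^{-2}$ on the tube of width $2\sigma$.

Under prior $\iota\in\{0,1\}$, draw $W$ conditioned on $\|W\|\le n$ and use the shear $w=\xi+\iota\Delta$. These fields satisfy Condition 1. Since $Tn^{-2}\le r$, the reachable sets have the required separation.

*The sampling densities.* For real $x'\ne0$, set $\theta(x)=x'/\|x'\|$ and
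$$v(x)=\tau\big(\|x'\|e^{-\|x'\|^2}\big)^D,\qquad Z(x)=W(\theta(x),\dots,\theta(x)),\qquad m(x)=\frac{\Delta(x')}{v(x)}.$$
Then $w=v\,(Z+\iota m)$. Let
$$\mathcal G=\{x\in\mathcal B:\|x'\|\ge\tfrac12,\ |x_1|\le n^{-1/4}\}.$$
Concentration on the ball gives $U(\mathcal G)\ge1-Ce^{-c\sqrt n}$. On $\mathcal G$ we have $v\ge\tau e^{-D}$, and so
$$|m|\le n^{3-k/4}(eA)^D\le n^{3-k/8}\le n^{-2}.$$
With $\phi$ the standard normal density, define
$$\alpha_\iota(x,y)=\frac{\min\{\phi(y),\phi(y-m(x))\}}{\phi(y-\iota m(x))}\quad(x\in\mathcal G),\qquad \alpha_\iota(x,y)=1\quad(x\notin\mathcal G).$$
Take $p(x)$ proportional to $\alpha_\iota(x,Z(x)+\iota m(x))$. Because $|Z|\le n$, this weight lies in $[1-2/n,1]$. After normalization, $|p-1|\le3/n$. In particular $p\ge\rho$ for large $n$.

*Indistinguishability.* Let $N=\lfloor n^{D/8}\rfloor$. Generate the data by rejection sampling. Propose independent $X_i\sim U$, put $y_i=Z(X_i)+\iota m(X_i)$, and accept with probability $\alpha_\iota(X_i,y_i)$. By Markov's inequality, $2N$ proposals give at least $N$ acceptances except with probability $4/n$. An accepted pair determines both the initial state and its endpoint $X_i+Tv(X_i)y_ie_n$, by a formula independent of $\iota$ and $W$.

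Removing the conditioning on $W$ changes the law of this experiment by $o(1)$. Except with probability $CN^2e^{-c\sqrt n}$, all $2N$ proposals lie in $\mathcal G$ and satisfy $|\theta(X_i)\cdot\theta(X_j)|\le n^{-1/4}$ for $i\ne j$. This probability is $o(1)$, since $\log N=O(\log^3n)$.

Given such proposals, $(Z(X_i))_i$ is a centered Gaussian vector with covariances $(\theta(X_i)\cdot\theta(X_j))^D$. Its covariance matrix is $I+E$, where $\|E\|_{\rm F}\le2Nn^{-D/4}=o(1)$. Its Kullback–Leibler divergence from $N(0,I)$ is
$$\tfrac12\big(\operatorname{tr}E-\log\det(I+E)\big)\le\tfrac12\|E\|_{\rm F}^2.$$
By Pinsker's inequality, at total variation cost $o(1)$ we may replace the pairs $(X_i,y_i)$ by i.i.d. pairs with $X_i\sim U(\cdot\mid\mathcal G)$ and $y_i\mid X_i\sim N(\iota m(X_i),1)$.

In this last experiment, each trial produces an accepted pair according to the sub-probability measure
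$$\min\{\phi(y),\phi(y-m(x))\}\,U(dx\mid\mathcal G)\,dy,$$
which does not depend on $\iota$. The original data laws are therefore $o(1)$ apart. Finally, $D\ge c\log n\,\log(1/r)$. ∎

**Proof of Theorem 3(c).** Compare $F^{(0)}=0$ with
$$F^{(1)}(x)=\gamma e^{1-x\cdot x}(e_1-2x_1x).$$
This field is bounded by $C\gamma$ on $\mathbb T_{2\sigma}$, so it satisfies Condition 1 for a small constant $\gamma>0$. Along its trajectories, $u=x_1$ and $v=\|x\|^2$ solve a planar system that does not depend on $n$:
$$\dot u=\gamma e^{1-v}(1-2u^2),\qquad \dot v=2\gamma e^{1-v}u(1-2v).$$
Starting from $(u,v)=(0,1)$, we have $v(t)=1-\gamma^2t^2+O(|\gamma t|^3)$. Choose $\gamma$ small enough that $v(T)<1$ and $v(-T)<1$. Both inequalities persist for initial values in a fixed neighborhood of $(0,1)$. Under $U$, the pair $(x_1,\|x\|^2)$ lies in that neighborhood with probability at least $1-Ce^{-cn}$.

Let $S^{(\iota)}$ be the two reachable sets, and let $\mu_\iota$ be the corresponding images of $U$. The forward and backward inequalities give, respectively,
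$$\mu_1(S^{(0)})\ge1-Ce^{-cn},\qquad \mu_0(S^{(1)})\ge1-Ce^{-cn}.$$
Define endpoint laws
$$P_T^{(\iota)}=\tfrac12\mu_\iota+\tfrac12\mu_{1-\iota}(\,\cdot\mid S^{(\iota)}).$$
Their pullbacks under the respective flows are absolutely continuous, are supported on $\mathcal B$, and dominate $U/2$. They are thus admissible for every $\rho\le1/2$. Both endpoint laws are within $Ce^{-cn}$ of $(\mu_0+\mu_1)/2$, so their $N$-fold products are within $CNe^{-cn}$ of each other.

Finally, $S^{(0)}=\mathcal B$. Under $F^{(1)}$, the trajectory from $-e_1$ stays on the first axis and moves outward by a positive amount independent of $n$. For small $r_*$, this amount exceeds $4r$. Hence $N^*(\mathcal F_\rho,r)\ge e^{cn}$. ∎
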